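# Rewarding Merit without Amplifying Privilege: Tight Anytime Trade-offs for Improving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Improving Multi-Armed Bandit (IMAB) problem, each of $k$ arms pays more the more often it is pulled. When arms are people and pulls are opportunities, an arm may look good only because it had $h$ opportunities before the process began. We ask how many further pulls such a head start buys, and say that an algorithm has *amplification* $A$ if the answer is at most $Ah+1$. The $O(k)$-competitive algorithm of Patil, Nair, Ghalme and Khan has unbounded amplification: one earlier pull can win almost the whole horizon.

We show that part of this effect is unavoidable for *monotone* algorithms, under which an arm never loses pulls by performing better. The optimal deterministic competitive ratio for these is $\Theta(k^{1+1/(2A+1)})$. Hence amplification $\Theta(\log k)$ is necessary and sufficient for ratio $O(k)$. Randomizing over such algorithms gives the square root of this ratio, and no better. We also determine, up to constants, the least expected amplification at every ratio from order $\sqrt k$ to order $k$. Without monotonicity, amplification can be removed altogether. We find the exact optimal deterministic ratio in that case, which is $(4/3-o(1))k$. All our algorithms are anytime.

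## 1 Introduction

Decisions in education and employment both respond to ability and create it. The IMAB problem [2] models this feedback: the reward of an arm is an unknown increasing concave function of the number of pulls it has received. Patil et al. [1] use the model to study disparity caused by lack of opportunity. They prove that round robin has competitive ratio $\Theta(k^2)$. They also give an anytime algorithm with the optimal ratio $\Theta(k)$, under which every arm eventually approaches its limiting reward, or *true potential*.

That guarantee concerns the limit, and does not say how past opportunity affects the allocation at a finite time. The model has a natural way to express this. An arm with reward function $f$ that has already had $h$ opportunities appears to the decision-maker as the arm $n\mapsto f(n+h)$. She does not observe $h$. We ask:

> *How many additional opportunities must a competitive algorithm award for each opportunity that an arm has already had?*

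A simple example shows the difficulty. On $k$ identical arms that improve linearly, the algorithm of [1] divides the pulls equally. If one arm has had a single earlier pull, that arm receives every pull after initialization. This is an extreme form of the Matthew effect [9], in which early advantage produces further advantage. One remedy is to ignore the level of an arm and reward only its progress, but then arms gain by performing badly at the start. Round robin has neither defect, but its competitive ratio is worse by a factor of order $k$.

**Our Results:** We determine the trade-off between competitive ratio, amplification and monotonicity. Put $\theta=1/(2A+1)$.

| Algorithms | Optimal competitive ratio | Theorems |
|---|---|---|
| Deterministic, monotone, amplification $A$ | $\Theta(k^{1+\theta})$ | 3, 6 |
| Distributions over such algorithms | $\Theta(k^{(1+\theta)/2})$ | 3, 7 |
| Deterministic, amplification $0$ | exactly $c_k=(4/3-o(1))k$ | 5, 8 |
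| Randomized, amplification $0$ | exactly $k$ | 5, 8 |

The hidden constants are absolute. The first row is our main result, and the two rates in [1] are its endpoints $A=0$ and $A\to\infty$. If each past opportunity may buy one more, the optimal ratio is $\Theta(k^{4/3})$. For algorithms that treat identical arms equally, we also obtain the leading constant.

A randomized algorithm may instead be asked to limit amplification only in expectation. For a target ratio $c\in[20\sqrt k,\,k/16]$, Theorems 4 and 7 show that the least expected amplification is
$$\Theta\!\left(\frac{\ln(k/c)}{c\,\ln(c^2/k)}\right)\ \text{with monotonicity},\qquad \Theta\!\left(\frac{k}{c^3}\right)\ \text{without it}.$$

The main technical step is Lemma 2. It shows that a monotone algorithm that responds weakly to head starts must also respond weakly to talent.

### 1.1 Related Work

Heidari et al. [2] introduced the IMAB problem, and [1] is the work closest to ours. Blum and Ravichandran [3] proved an $\Omega(\sqrt k)$ lower bound for randomized algorithms and matched it up to a logarithm. Blum et al. [4] refined these bounds for more strongly curved rewards. Li [5] removed the logarithm, also for unknown horizons. These works do not consider head starts, and we know of no earlier bound on amplification.

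We borrow several devices from this literature. Arms that rise and then flatten, and the use of Cauchy–Schwarz over pull counts, appear in [1]. Comparing a reward with a power of the pull count appears in [3, 4], with exponents at most one; ours exceed one. Running an algorithm on a random subset of the arms is taken from [5].

Monotonicity has been used to give arms an incentive to perform in stochastic bandits [6]. Serving quotas first, and otherwise following a learning rule, is the approach of [7]. Our monotone algorithm is modelled on the divisor methods of apportionment, and Lemma 9 adapts the usual exchange argument for those methods [8]. Compensating for circumstances while rewarding merit is a classical problem in the theory of equal opportunity [10, 11]. Our results measure its cost in reward.

## 2 Model and Preliminaries

**Model and Problem Definition:** A *curve* is a nondecreasing function $f:\{0,1,2,\dots\}\to[0,1]$ with nonincreasing increments. An instance consists of $k\ge2$ curves $f_1,\dots,f_k$. The $n$-th pull of arm $i$ reveals and pays $f_i(n)$. Let $\mathrm{Rew}_i(n)=\sum_{m=1}^n f_i(m)$, and let $N_i(T)$, or simply $N_i$, be the number of pulls of arm $i$ in the first $T$ steps. The algorithm earns $\mathrm{ALG}=\sum_i\mathrm{Rew}_i(N_i)$. Algorithms are anytime: they know $k$ but not $T$. We write
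$$S(n)=\frac{n(n+1)}2,\qquad \ell_s(n)=\min\{sn,1\},\qquad f^{+h}(n)=f(n+h).$$
Round robin is denoted by RR.

**Performance Metrics:** The offline optimum is $\mathrm{OPT}=\max_i\mathrm{Rew}_i(T)$ (see [2] or Appendix A), and $*$ denotes an arm attaining it. The competitive ratio $\mathrm{CR}(T)$ is the least $c$ such that $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ on every instance. To disregard initialization, we compare algorithms by
$$\rho=\limsup_{T\to\infty}\mathrm{CR}(T).$$
The table above refers to $\rho$. All our upper bounds also have explicit finite-horizon forms.

**Merit and Privilege:** Fix a horizon, an arm $i$, and the curves of the other arms. Let $N[f]$ be the number of pulls of arm $i$ when its curve is $f$. The conditions below must hold for all such choices.

**Definition 1.** An algorithm has *amplification $A\ge0$* if, for every curve $f$ and integer $h\ge1$,
$$\mathbb E\,N[f^{+h}]\le\mathbb E\,N[f]+Ah+1 .$$

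The additive one allows for rounding.

**Definition 2.** An algorithm is *monotone* if $\Pr(N[f]>n)\le\Pr(N[g]>n)$ for all $n$ and all curves $f\le g$.

For a deterministic algorithm this says $N[f]\le N[g]$. In general, it says that an arm that prefers more pulls cannot gain by imitating a lower curve, whatever its attitude to risk.

A deterministic algorithm is *symmetric* if arms with identical curves always have pull counts within one of each other. Throughout, with $0^0=1$, we put
$$\theta=\frac1{2A+1},\qquad \Gamma=\theta^\theta(1-\theta)^{1-\theta}(k-1)^{1+\theta},\qquad c_k=\max_{j\in[k]}\left(\frac{\sqrt j+\sqrt{4k-3j}}2\right)^2 .$$
We have $5k/4\le c_k\le4k/3$ and $c_k/k\to4/3$. Moreover, $c_k=4k/3$ when $3$ divides $k$ (Appendix A).

## 3 Lower Bounds and Instability of the Optimistic Algorithm

We first verify the example from the introduction and then state the lower bounds. Missing proofs are in Appendix B.

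**The Optimistic Algorithm:** The algorithm of [1] begins by pulling each arm twice. At each later step it extrapolates every curve linearly up to the current largest pull count $M$. It pulls an arm with the largest extrapolated cumulative reward, breaking ties in favour of fewer pulls.

**Proposition 1.** *This algorithm does not have amplification $A$ for any finite $A$.*

*Proof.* Let $T\ge2k$, and give every arm the curve $\ell_s$ with $s=1/(T+1)$. All estimates equal $sS(M)$, so $N_1\le\lceil T/k\rceil$. Now give arm 1 the curve $\ell_s^{+1}$. Its estimate is $sS(M)+sM$ at every step, while the others remain $sS(M)$. Hence $N_1=T-2(k-1)$. The difference is unbounded in $T$. ∎

**Monotone Algorithms:** Over its first $n$ pulls, an arm with slope $s$ and head start $h$ performs at least as well as an arm with slope $s(1+h/n)$ and no head start. A monotone algorithm must respect this comparison for every $n$. Summing over $n$ and integrating over $\ln s$ gives the following lemma.

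**Lemma 2.** *Consider a monotone algorithm with amplification $A$. For all integers $h\ge1$ and $1\le a<b$, and all $s\ge\sigma>0$,*
$$\Big(\Pr(N[\ell_s]\ge b)-\Pr(N[\ell_\sigma]>a)\Big)\ln\frac{b+h}{a+h}\ \le\ \Big(A+\frac1h\Big)\ln\frac{s(1+h/a)}{\sigma}.\tag{1}$$
*If the algorithm is deterministic, then for every fixed $r\ge1$,*
$$N[\ell_{r\sigma}]\le r^A\,N[\ell_\sigma]+o(T),\tag{2}$$
*where the error term depends only on $r$, $A$ and $T$.*

Thus an arm that learns $r$ times faster can be given only about $r^A$ times as many pulls.

**Theorem 3.** *Let $A\ge0$.*

*(a) Every deterministic monotone algorithm with amplification $A$ has $\rho\ge k^{1+\theta}/3$.*

*(b) If it is also symmetric and $0<A\le(k-1)/2$, then $\rho\ge\Gamma$.*

*(c) Every distribution over deterministic monotone algorithms with amplification $A$ has $\rho\ge k^{(1+\theta)/2}/4$.*

By part (a), ratio $Ck$ with $C\ge1$ requires $2A+1\ge\ln k/\ln(3C)$. The next theorem covers all randomized algorithms.

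**Theorem 4.** *Let $\sqrt k\le c\le k/16$. If a randomized algorithm has amplification $A$ and $\rho\le c$, then $A\ge k/(64c^3)$. If it is also monotone, then*
$$A\ge\frac{\ln(k/(8c))}{2c\,\ln(64c^2/k)}.$$

The proofs of Theorems 3 and 4 treat each horizon separately, so both theorems hold even when $T$ is known.

**Zero Amplification:** An arm that learns extremely slowly would be excellent after a sufficiently long head start. If head starts buy nothing, the slow arm must therefore already receive the share owed to an excellent one. This forces a quota.

**Theorem 5.** *Consider an algorithm with amplification $0$, not necessarily monotone.*

*(a) Suppose $\mathrm{CR}(T)\le c$. If arm $i$ has curve $\ell_s$ for some $s>0$, however small, and no other arm pays more than $\varepsilon$ on any of its first $T$ pulls, then*
$$\mathbb E\,N_i(T)\ge T/c-\varepsilon T-1.$$
*Consequently $\rho\ge k$.*

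*(b) If the algorithm is deterministic, then $\rho\ge c_k$.*

## 4 Optimal Algorithms with Bounded Amplification

### 4.1 Algorithms and their Guarantees

Our algorithms share one form. An arm that has been pulled $n$ times has a priority $\pi_i(n)$, which is computed from its observed rewards and is nonincreasing in $n$. A fraction $\beta\in[0,1)$ of the pulls is covered by quotas. We take $\beta=0$ unless stated otherwise.

> **Algorithm 1: Priority Rule**
>
> For $t=1,2,\dots$:
> 1. Let $Q_i(t)$ be the number of pulls that RR gives arm $i$ in $\lfloor\beta t\rfloor$ steps.
> 2. If some arm has $N_i(t-1)<Q_i(t)$, pull it.
> 3. Otherwise pull the arm with the largest $\pi_i(N_i(t-1))$. Break ties by fewer pulls, then by smaller index.

At each step at most one quota increases, and it increases by one. Hence $N_i(t)\ge Q_i(t)$ always.

The **divisor rule** $\mathrm{DIV}_A$, for $A>0$, uses
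$$\pi_i(0)=\infty,\qquad \pi_i(n)=\frac{f_i(n)}{n^{1+1/A}}\quad(n\ge1).$$
We define $\mathrm{DIV}_0$ to be RR. The **value-added rule** $\mathrm{VA}_A$, for $A\ge0$, uses
$$\pi_i(0)=\pi_i(1)=\infty,\qquad \pi_i(n)=\max\left\{\frac{f_i(n)-f_i(1)}{n-1},\ \frac A{A+1}\cdot\frac{f_i(n)}n\right\}\quad(n\ge2).$$
Neither rule estimates head starts. To *sample* a rule with size $m$ is to choose $m$ distinct arms uniformly at random, once, and run the rule on them.

**Theorem 6.** *$\mathrm{DIV}_A$ is monotone and symmetric, and has amplification $A$. For every $T\ge2k$,*
$$\mathrm{CR}(T)\le\big(1+\sqrt\Gamma\big)^2\,\frac{T(T+1)}{(T-k+1)^2}\le8k^{1+\theta}.$$
*Moreover, $N_i(T)\ge(T/k-1)\,f_i(1)^{A/(A+1)}$, so every arm approaches its true potential.*

With Theorem 3(b), this places the optimal ratio for symmetric algorithms between $\Gamma$ and $(1+\sqrt\Gamma)^2$ whenever $0<A\le(k-1)/2$. Taking $A=\frac12\ln k$ gives $\mathrm{CR}(T)\le8ek$.

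**Theorem 7.** *The following guarantees hold for every $T\ge2\sqrt k$.*

*(a) For every $A\ge0$, some distribution over deterministic monotone algorithms with amplification $A$ has $\mathrm{CR}(T)\le32k^{(1+\theta)/2}$.*

*(b) For $20\sqrt k\le c\le k$, some monotone randomized algorithm has $\mathrm{CR}(T)\le c$ and amplification*
$$\frac{5\ln(20k/c)}{c\,\ln(c^2/(160k))}.$$

*(c) For the same $c$, some randomized algorithm has $\mathrm{CR}(T)\le c$ and amplification $1600k/c^3$.*

**Theorem 8.** *$\mathrm{VA}_0$ with $\beta=k/c_k$ has amplification $0$. For every $T\ge6k$,*
$$\mathrm{CR}(T)\le\frac{c_k}{(1-5k/T)^2}.$$
*Pulling one uniformly random arm forever has amplification $0$ and $\mathrm{CR}(T)\le k$.*

Both ratios match Theorem 5 exactly as $T\to\infty$. For large $k$, the deterministic rule covers about three quarters of the pulls by equal quotas and allocates the rest by progress alone.

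### 4.2 Proof Sketch of Theorem 6

The first lemma controls the effect of changing one curve. The second applies it to head starts.

**Lemma 9.** *Run Algorithm 1 for $T$ steps.*

*(a) If $N_j>Q_j(T)$, then $\pi_j(N_j-1)\ge\max_l\pi_l(N_l)$.*

*(b) Change the curve of arm $i$, giving it priorities $\pi_i'$ and pull count $N_i'$. If $n\ge N_i$ and $\pi_i'(n)\le\pi_i(N_i)$, then $N_i'\le n$.*

**Lemma 10.** *Under $\mathrm{DIV}_A$, and under $\mathrm{VA}_A$ with any $\beta$, we have $N[f^{+h}]\le N[f]+\lceil Ah\rceil$. The rule $\mathrm{DIV}_A$ is also monotone and symmetric.*

For the competitive ratio, let $\lambda$ be the largest final priority. By Lemma 9(a), each arm has paid roughly $\lambda N_i^{2+1/A}/2$ or more. The slope of the optimal arm beyond its last pull is at most $\lambda N_*^{1/A}$. The weighted AM–GM inequality balances these two bounds and produces $\Gamma$. The full proof is in Appendix C.

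### 4.3 Proof Sketch of Theorems 7 and 8

Theorem 7 follows by choosing parameters in the next lemma.

**Lemma 11.** *Let $\gamma\ge0$ and $0<\kappa\le1$. Suppose a priority rule with $\beta=0$ satisfies*
$$\kappa\,\frac{f_i(n)}{n^{1+\gamma}}\le\pi_i(n)\le\frac{f_i(n)}{n^{1+\gamma}}\qquad(n\ge2).$$
*Sampling it with size $m$ gives, for every $T\ge8m$,*
$$\mathrm{CR}(T)\le\max\left\{\frac{4k}m,\ \frac{32\,m\,(4m)^\gamma}\kappa\right\}.$$

The idea is that the other sampled arms can keep half of the pulls away from the optimal arm only by paying well themselves.

For Theorem 8, we split each curve into its initial level and its subsequent growth. The quota collects a $1/c_k$ fraction of the optimal arm's level, up to rounding. The priorities collect the same fraction of its growth. The full proofs are in Appendix D.

## 5 Conclusion and Future Work

A deterministic IMAB algorithm can have any two of three properties: competitive ratio $O(k)$, monotonicity, and amplification independent of $k$. It cannot have all three, and the exponent $1+1/(2A+1)$ measures the conflict. Bringing every arm to its true potential, as in [1], remains possible along the whole trade-off.

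We have not determined the leading constant for monotone algorithms that are not symmetric. Our randomized algorithms never pull the unsampled arms, so the guarantee on true potential applies only to the deterministic ones. It would also be useful to know how the trade-off changes when rewards are noisy.

## Appendix A: Additional Preliminaries

**Curves.** Shifts and pointwise minima of curves are curves. The slope of a chord does not increase when its endpoints move to the right. Since $f(0)\ge0$, the ratio $f(n)/n$ is nonincreasing. Hence our priorities are nonincreasing, and $(f(n)-f(1))/(n-1)\le f(n)/n$. For $1\le n\le T$ we also have
$$\mathrm{Rew}(n)\ge\frac{f(n)}n\,S(n)\ge\frac{nf(n)}2,\qquad \frac{S(n)}{S(T)}\,\mathrm{Rew}(T)\le\mathrm{Rew}(n)\le\frac nT\,\mathrm{Rew}(T).\tag{3}$$
Indeed, $\mathrm{Rew}(n)/S(n)$ is a weighted running average of the nonincreasing sequence $f(m)/m$, and $\mathrm{Rew}(n)/n$ is a running average of a nondecreasing sequence. Summing the last inequality over the arms shows that pulling a single arm is optimal offline.

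**Weighted AM–GM.** For $0<\theta<1$ and $x,y\ge0$,
$$x+y\ge\frac{x^\theta y^{1-\theta}}{\theta^\theta(1-\theta)^{1-\theta}},\tag{4}$$
with equality when $x/\theta=y/(1-\theta)$.

**The constant $c_k$.** Solving a quadratic in $\sqrt c$ shows that, for $c>0$,
$$c\ge c_k\quad\Longleftrightarrow\quad 1-\frac{k-j}c\ge\sqrt{\frac jc}\ \text{ for all }j\in[k].\tag{5}$$
The function $\phi(x)=(\sqrt x+\sqrt{4-3x})/2$ is concave on $[0,1]$ and is maximized at $x=1/3$, where $\phi^2=4/3$. Also $\phi(1/2)^2=(3+\sqrt5)/4>5/4$, and $\lfloor k/2\rfloor/k\in[1/3,1/2]$. Since $c_k=k\max_j\phi(j/k)^2$, the claims in Section 2 follow.

## Appendix B: Missing Proofs from Section 3

Asymptotic notation in this appendix refers to $T\to\infty$ with the other parameters fixed.

### B.1 Proof of Lemma 2

Monotonicity has the following local form:
$$f\le g\text{ on }\{1,\dots,n\}\quad\Longrightarrow\quad\Pr(N[f]>n)\le\Pr(N[g]>n).\tag{6}$$
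To see this, note that $f$ and $\min(f,g)$ agree on the first $n$ pulls. With the same random seed, their runs agree up to and including the decision to pull the arm for the $(n+1)$-st time. Hence $\Pr(N[f]>n)=\Pr(N[\min(f,g)]>n)$, and Definition 2 applies.

Let $G_n(u)=\Pr(N[\ell_{e^u}]>n)$. This is nondecreasing in $u$ and nonincreasing in $n$. Put $\delta_n=\ln(1+h/n)$. For $m\le n$ we have $m+h\ge m(1+h/n)$, so (6) gives
$$\Pr\big(N[\ell_{e^u}^{+h}]>n\big)\ge G_n(u+\delta_n)\qquad(n\ge1).$$
Definition 1 says that
$$\sum_{n\ge0}\Big(\Pr\big(N[\ell^{+h}_{e^u}]>n\big)-G_n(u)\Big)\le Ah+1,$$
and every term is nonnegative by monotonicity. Therefore, for every real $u$,
$$\sum_{n=a}^{b-1}\big(G_n(u+\delta_n)-G_n(u)\big)\le Ah+1.$$

Integrate from $u_0=\ln\sigma-\delta_a$ to $u_1=\ln s$. Since $\delta_n\le\delta_a$, the integral of the $n$-th term is
$$\int_{u_1}^{u_1+\delta_n}G_n-\int_{u_0}^{u_0+\delta_n}G_n\ \ge\ \delta_n\big(G_n(\ln s)-G_n(\ln\sigma)\big)\ \ge\ \delta_n\,p,$$
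where $p=G_{b-1}(\ln s)-G_a(\ln\sigma)$. If $p\le0$, then (1) is trivial. Otherwise we use
$$\sum_{n=a}^{b-1}\delta_n\ge\sum_{n=a}^{b-1}\frac h{n+h}\ge h\ln\frac{b+h}{a+h}$$
to obtain $p\,h\ln\frac{b+h}{a+h}\le(Ah+1)(u_1-u_0)$. This is (1).

For (2), take $h=\lceil T^{1/3}\rceil$, $a=N[\ell_\sigma]+\lceil T^{2/3}\rceil$ and $b=N[\ell_{r\sigma}]$. If $b\le a$, there is nothing to prove. Otherwise $p=1$, and (1) gives
$$b\le(a+h)\big(r(1+h/a)\big)^{A+1/h}=r^AN[\ell_\sigma]+o(T).$$
The error is uniform because $N[\ell_\sigma]\le T$ and $h/a=O(T^{-1/3})$. ∎

### B.2 Proof of Theorem 3

We use the following construction several times. Give every arm the constant curve $v\in(0,1]$, and choose an arm $i$ with $\mathbb E\,N[v]\le T/k$. If $\sigma a\le v$, then (6) and Markov's inequality give
$$\mathbb E\min\{N[\ell_\sigma],a\}\le\frac Tk,\qquad\Pr(N[\ell_\sigma]>a)\le\Pr(N[v]>a)\le\frac T{ka}.\tag{7}$$
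The hard instance gives arm $i$ the curve $\ell_{1/T}$. Put $X=N[\ell_{1/T}]/T$. The constant arms pay at most $vT$ in total, arm $i$ pays $S(XT)/T$, and $\mathrm{OPT}\ge S(T)/T$. Hence
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le2v+\mathbb E X^2+o(1).\tag{8}$$

**(a)** Take $r=k^\theta$, $\sigma=1/(rT)$, $a=\lceil T/k\rceil$ and $v=\sigma a$. Since $N[v]\le a$, (7) gives $N[\ell_\sigma]\le a$. By (2), $X\le r^A/k+o(1)$. Using $2A\theta=1-\theta$, the right side of (8) is at most
$$\frac2{rk}+\frac{r^{2A}}{k^2}+o(1)=3k^{-1-\theta}+o(1).$$

**(b)** Put $K=k-1$, $r=(K/(2A))^\theta\ge1$ and $\sigma=1/(rT)$. For this part, give every arm the curve $\ell_\sigma$. By symmetry, arm 1 receives at most $T/k+1$ pulls.

Now give arm 1 the curve $\ell_{1/T}$. By (2), it receives at most $r^AT/k+o(T)$ pulls. By symmetry, each other arm receives at most $T/K+1$. Therefore
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac{r^{2A}}{k^2}+\frac1{rK}+o(1)\le\frac{r^{2A}+K/r}{K^2}+o(1)=\frac1\Gamma+o(1).$$
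The last step is the equality case of (4).

**(c)** Return to the constant arms, with $r=k^\theta$, $\sigma=1/(rT)$, $a=\lceil r^{-A}T\rceil$ and $v=\sigma a$. By (2), every algorithm in the support satisfies
$$N[\ell_{1/T}]\le r^A\min\{N[\ell_\sigma],a\}+T\cdot\mathbf 1\{N[\ell_\sigma]>a\}+o(T),$$
with a uniform error term. Taking expectations and applying (7) gives $\mathbb EX^2\le\mathbb EX\le2r^A/k+o(1)$. The right side of (8) is then at most
$$2r^{-A-1}+\frac{2r^A}k+o(1)=4k^{-(1+\theta)/2}+o(1).\qquad∎$$

### B.3 Proof of Theorem 4

Put $\eta=8c/k\le1/2$.

**Arbitrary algorithms.** Take $a=\lceil\eta T\rceil$, $h=\lceil4ca\rceil$ and $\sigma=1/(T+h)$. Give every arm the curve $d(n)=\sigma\min\{n,a\}$, and choose an arm $i$ with $\mathbb E\,N[d]\le T/k$. Replacing its curve by $\ell_\sigma$ changes the run only if $N[d]>a$. Thus
$$\mathbb E\,N[\ell_\sigma]\le\frac Tk+T\cdot\frac T{ka}\le\frac T{4c}.$$

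Now give arm $i$ the curve $\ell_\sigma^{+h}$. Each of its pulls pays at least $\sigma h\ge4c\sigma a$, so the other arms together pay at most $\mathrm{OPT}/(4c)$. By (3), arm $i$ pays at most $(N_i/T)\,\mathrm{OPT}$. Definition 1 gives
$$\frac1c-o(1)\le\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac1{4c}+\frac1{4c}+\frac{Ah+1}T.$$
Since $h/T\to32c^2/k$, we obtain $A\ge k/(64c^3)$.

**Monotone algorithms.** Use the construction in B.2 with $v=1/(8c)$. By (8), $\liminf_T\mathbb EX^2\ge3/(4c)$.

Fix $x\in(0,1]$, and apply (1) with
$$s=1/T,\quad a=\lceil\eta xT\rceil,\quad b=\lceil xT\rceil,\quad h=\lceil\sqrt T\rceil,\quad\sigma=\min\{s,v/a\}.$$
By (7), $\Pr(N[\ell_\sigma]>a)\le1/(8cx)$. Also $(b+h)/(a+h)\to1/\eta$ and $s/\sigma\to\max\{1,8c\eta x\}\le64c^2/k$. Hence
$$\limsup_T\Pr(X\ge x)\le\frac1{8cx}+A\,\frac{\ln(64c^2/k)}{\ln(1/\eta)}.$$
We have $\mathbb EX^2=\int_0^12x\Pr(X\ge x)\,dx$, with a bounded integrand. The reverse Fatou lemma therefore gives
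$$\frac3{4c}\le\frac1{4c}+A\,\frac{\ln(64c^2/k)}{\ln(k/(8c))},$$
which is the claimed bound. ∎

### B.4 Proof of Theorem 5

**(a)** A head start $h\ge1/s$ turns $\ell_s$ into the constant curve $1$. On the resulting instance $\mathrm{OPT}=T$, so
$$\frac Tc\le\mathbb E\,N[\ell_s^{+h}]+\varepsilon T\le\mathbb E\,N[\ell_s]+1+\varepsilon T.$$
Now give every arm the curve $\ell_{\varepsilon/T}$, sum this inequality over the arms, and let $\varepsilon\to0$. We get $1/c\le1/k+1/T$. Hence $\rho\ge k$.

**(b)** Assume $\rho$ is finite, and fix $c>\rho$, $j\in[k]$ and $\varepsilon\in(0,1)$. Let $\tau$ be an integer so large that $\mathrm{CR}(t)\le c$ for all $t\ge\tau$. Put $T_1=\lceil2c\tau\rceil$ and $s=\varepsilon/T_1$. Give arms $1,\dots,j$ the curve $s\min\{n,\tau\}$, and the remaining arms the curve $\ell_{s/T_1}$. During the first $T_1$ steps, the first $j$ arms pay at most $s\tau\le\varepsilon$ per pull, and the others pay at most $s$.

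Suppose one of the first $j$ arms has fewer than $\tau$ pulls at time $T_1$. Replacing its curve by $\ell_s$ leaves the run unchanged. Then $\mathrm{OPT}\ge sS(T_1)>cs\tau T_1\ge c\,\mathrm{ALG}$, a contradiction.

So there is a first time $t\in[\tau,T_1]$ at which each of the first $j$ arms has at least $\tau$ pulls. Let $P$ be their total number of pulls at that time. Applying part (a) to the remaining arms gives
$$\frac Pt\le1-(k-j)\Big(\frac1c-\varepsilon-\frac1t\Big).$$
Since $j\tau\le t$, the reward at time $t$ is at most
$$s\Big(\tau P-\frac{j\tau(\tau-1)}2\Big)+st\le s\Big(\frac{P^2}{2j}+2t\Big).$$

The arm pulled at time $t$ has exactly $\tau$ pulls. Replacing its curve by $\ell_s$ leaves the first $t$ steps unchanged and makes the optimum at horizon $t$ at least $st^2/2$. Therefore $1/c\le P^2/(jt^2)+4/t$.

Letting $\tau\to\infty$ and then $\varepsilon\to0$ gives $\sqrt{j/c}\le1-(k-j)/c$. This holds for every $j$, so $c\ge c_k$ by (5). Since $c>\rho$ was arbitrary, $\rho\ge c_k$. ∎

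## Appendix C: Proof of Theorem 6

### C.1 Proof of Lemma 9

Define $\mathrm{key}_i(n)=(\pi_i(n),-n,-i)$, ordered lexicographically. Keys strictly decrease with $n$, and Step 3 selects the largest current key.

**(a)** If the last pull of arm $j$ had been made in Step 2, at time $t$, then $N_j=Q_j(t)\le Q_j(T)$. So that pull was made in Step 3. Since keys only decrease,
$$\mathrm{key}_j(N_j-1)>\mathrm{key}_l(N_l)\quad\text{for every }l.\tag{9}$$

**(b)** Suppose $N_i'>n$. Both runs make $T$ pulls, so some arm $j\ne i$ has $N_j>N_j'\ge Q_j(T)$. Consider the $(n+1)$-st pull of arm $i$ in the second run. It is made in Step 3, because $n\ge N_i\ge Q_i(T)$. At that time arm $j$ has at most $N_j-1$ pulls. Using (9) and the hypotheses,
$$\mathrm{key}_i'(n)>\mathrm{key}_j(N_j-1)>\mathrm{key}_i(N_i)\ge\mathrm{key}_i'(n),$$
a contradiction. ∎

### C.2 Proof of Lemma 10

All claims are immediate for RR. For $\mathrm{DIV}_A$ with $A>0$, lowering a curve does not raise any of its priorities, so Lemma 9(b) with $n=N_i$ proves monotonicity. Of two identical arms, the one with fewer pulls has the larger key, which proves symmetry.

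For amplification, put $N=N[f]$ and $n=N+\lceil Ah\rceil$. Let $\pi$ and $\pi'$ be the priorities of $f$ and $f^{+h}$. By Lemma 9(b), it suffices to show $\pi'(n)\le\pi(N)$. We may assume that $\lambda=\pi(N)$ is finite.

For $\mathrm{DIV}_A$, we have $f(n+h)\le(n+h)f(N)/N$. Hence
$$\pi'(n)\le\lambda\Big(1+\frac hn\Big)\Big(\frac Nn\Big)^{1/A}\le\lambda\exp\Big(\frac hn-\frac{n-N}{An}\Big)\le\lambda .$$

For $\mathrm{VA}_A$, put $\kappa=A/(A+1)$. Comparing chords bounds the first term of the priority:
$$\frac{f(n+h)-f(1+h)}{n-1}\le\frac{f(N)-f(1)}{N-1}\le\lambda.$$
Every increment of $f$ after $N$ is likewise at most $\lambda$, and $\kappa f(N)\le\lambda N$. Since $\kappa h\le(1-\kappa)(n-N)$,
$$\kappa f(n+h)\le\lambda N+\kappa\lambda(n-N+h)\le\lambda n.$$
This bounds the second term. ∎

### C.3 Competitive Ratio and True Potential

Put $K=k-1$, and let $T\ge2k$. If $A=0$, every arm receives at least $(T-K)/k$ pulls. The first bound then follows from (3), since $(1+\sqrt\Gamma)^2=k^2$.

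Let $A>0$ and $\gamma=1/A$. Every arm has been pulled, so $\lambda=\max_l\pi_l(N_l)$ is finite. If $N_j\ge2$, Lemma 9(a) gives $f_j(N_j-1)\ge\lambda(N_j-1)^{1+\gamma}$. By (3), every arm therefore satisfies
$$\mathrm{Rew}_j(N_j)\ge\frac\lambda2(N_j-1)^{2+\gamma}.\tag{10}$$

Write $N=N_*$ and $\sigma=f_*(N)/N$, so that $\lambda\ge\sigma N^{-\gamma}$. We have $f_*(n)\ge\sigma n$ for $n\le N$ and $f_*(n)\le\sigma n$ for $n\ge N$. Thus $z=\mathrm{Rew}_*(N)-\sigma S(N)$ is nonnegative, and
$$\mathrm{OPT}\le z+\frac\sigma2\,T(T+1).$$
Let $u$ be the average of $N_j-1$ over $j\ne *$, so that $N+Ku=T-K$. By (10) and convexity,
$$\mathrm{ALG}\ge z+\frac\sigma2\,D,\qquad\text{where } D=N^2+Ku^{2+\gamma}N^{-\gamma}.$$

Clearly $N\le\sqrt D$. Since $\gamma(1-\theta)=2\theta$ and $(2+\gamma)(1-\theta)=2$, inequality (4) gives
$$D\ge\frac{K^{1-\theta}u^2}{\theta^\theta(1-\theta)^{1-\theta}}=\frac{(Ku)^2}\Gamma.$$
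Hence $T-K\le(1+\sqrt\Gamma)\sqrt D$. Comparing the bounds on OPT and ALG term by term proves the first inequality of the theorem. The second follows, for all $A\ge0$, from
$$T(T+1)\le4(T-K)^2,\qquad(1+\sqrt\Gamma)^2\le2(1+K^{1+\theta})\le2k^{1+\theta}.$$

The bound on $N_i$ is immediate for RR. For $A>0$, take an arm $j$ with $N_j\ge T/k\ge2$. Lemma 9(a) gives
$$\frac1{(N_j-1)^{1+\gamma}}\ge\pi_j(N_j-1)\ge\pi_i(N_i)\ge\frac{f_i(1)}{N_i^{1+\gamma}},$$
so $N_i\ge(T/k-1)f_i(1)^{A/(A+1)}$. If $f_i(1)>0$, then $N_i\to\infty$. If $f_i(1)=0$, the curve is identically zero and is already at its limit. ∎

## Appendix D: Proofs of Theorems 7 and 8

### D.1 Proof of Lemma 11

Put $\lambda=\kappa f_*(T)/T^{1+\gamma}$, and call a priority *high* if it is at least $\lambda$. The priority of arm $*$ is high throughout the first $T$ steps. Let $b_i$ be the number of $n\in\{0,\dots,T-1\}$ for which $\pi_i(n)$ is high. These values of $n$ form an initial segment.

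We generate the sample in two stages. First choose a uniform $(m-1)$-subset $B$ of $[k]\setminus\{*\}$. Then add arm $*$ with probability $m/k$, and otherwise add a uniform arm outside $B\cup\{*\}$. The result is a uniform $m$-subset. Condition on $B$.

*Case 1: $\sum_{i\in B}b_i<T/2$.* If arm $*$ is added, every pull is made at a high priority, so arm $*$ receives more than $T/2$ pulls. By (3), it pays at least $\mathrm{OPT}/4$. The conditional expected reward is therefore at least $m\,\mathrm{OPT}/(4k)$.

*Case 2: $\sum_{i\in B}b_i\ge T/2$.* Whichever arm is added, the first $\lceil T/2\rceil$ pulls are made at high priorities. Let $u_i$ of them go to arm $i$. If $u_i\ge3$, then $f_i(u_i-1)\ge\lambda(u_i-1)^{1+\gamma}$. By (3), every sampled arm therefore pays at least $\frac\lambda2\max\{u_i-2,0\}^{2+\gamma}$. Since $\sum_i(u_i-2)\ge T/2-2m\ge T/4$, convexity gives
$$\mathrm{ALG}\ge\frac{\lambda m}2\Big(\frac T{4m}\Big)^{2+\gamma}=\frac{\kappa\,Tf_*(T)}{32\,m\,(4m)^\gamma}\ge\frac{\kappa\,\mathrm{OPT}}{32\,m\,(4m)^\gamma}.$$

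Averaging over $B$ completes the proof. ∎

### D.2 Proof of Theorem 7

Let $L>0$. Lemma 11 applies to $\mathrm{DIV}_L$ with $\kappa=1$ and $\gamma=1/L$. It applies to $\mathrm{VA}_L$ with $\kappa=L/(L+1)$ and $\gamma=0$.

For each fixed sample, Lemma 10 shows that both rules have amplification $L$ and that the divisor rule is monotone. An arm is sampled with probability $m/k$, independently of its curve. Hence the sampled rules have amplification $Lm/k$ in the sense of Definition 1.

**(a)** Put $x=k^{A\theta}\le\sqrt k$, so that $k/x=k^{(1+\theta)/2}$. If $x<4$, pull one uniformly random arm forever. This has ratio at most $k<4k/x$.

Otherwise, sample $\mathrm{DIV}_A$ with $m=\lfloor x/4\rfloor\ge x/8$. Then $8m\le2\sqrt k$, and Lemma 11 gives
$$\mathrm{CR}(T)\le\max\{32k/x,\ 8x^{1+1/A}\}=32k^{(1+\theta)/2}.$$

For the remaining parts, take $m=\lceil4k/c\rceil\le5k/c$. Then
$$8m\le2\sqrt k,\qquad \frac{4k}m\le c,\qquad \frac c{32m}\ge\frac{c^2}{160k}\ge\frac52.$$

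**(b)** Sample $\mathrm{DIV}_L$ with $L=\ln(4m)/\ln(c/(32m))$. Then $32m(4m)^{1/L}=c$, so $\mathrm{CR}(T)\le c$. The amplification is
$$\frac{Lm}k\le\frac{5\ln(20k/c)}{c\,\ln(c^2/(160k))}.$$

**(c)** Put $\kappa=32m/c\le2/5$, and sample $\mathrm{VA}_L$ with $L=\kappa/(1-\kappa)\le2\kappa$. Again $\mathrm{CR}(T)\le c$. The amplification is $Lm/k\le64m^2/(ck)\le1600k/c^3$. ∎

### D.3 Proof of Theorem 8

A uniformly random arm is chosen independently of the curves, and it is optimal with probability at least $1/k$. This proves the last statement. Lemma 10 shows that $\mathrm{VA}_0$ has amplification $0$, so it remains to bound its competitive ratio.

Write $c=c_k$, $q=T/c$ and $\xi=1-5k/T$. Since $T\ge6k$, we have $q\ge9/2$. Each quota $Q_i(T)$ lies between $\lfloor q\rfloor$ and $\lceil q\rceil$. Every arm thus has at least four pulls, and $\lambda=\max_l\pi_l(N_l)$ is finite.

**Pulls above the quota.** Let $J=\{i:N_i>Q_i(T)\}$ and $j=|J|$. Since $\beta<1$, we have $j\ge1$. The quantity $T-(k-j)q$ is at least $T/5$, because $c\ge5k/4$. It is also at least $T\sqrt{j/c}$, by (5). Hence
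$$\sum_{i\in J}(N_i-1)\ge T-(k-j)q-k\ge\xi\big(T-(k-j)q\big)\ge\xi T\sqrt{j/c}.$$
Cauchy–Schwarz now gives
$$\sum_{i\in J}(N_i-1)^2\ge\frac{\xi^2T^2}c.\tag{11}$$

**Reward from growth.** Put $g_i(n)=f_i(n)-f_i(1)$ and $H_i(n)=\sum_{m=1}^ng_i(m)$, so that $\mathrm{Rew}_i(n)=nf_i(1)+H_i(n)$. For $i\in J$, Lemma 9(a) and concavity give $g_i(n)\ge\lambda(n-1)$ for $1\le n\le N_i-1$. Also $g_i(N_i)\ge g_i(N_i-1)\ge\lambda(N_i-2)$. Since $N_i\ge3$,
$$H_i(N_i)\ge\frac\lambda2(N_i-2)(N_i+1)\ge\frac\lambda2(N_i-1)^2\qquad(i\in J).\tag{12}$$

**Comparison with the optimum.** Define
$$z=H_*(N_*)-\frac\lambda2(N_*-1)^2\cdot\mathbf 1\{*\in J\},$$
which is nonnegative by (12). For $n\ge N_*$ we have $g_*(n)\le\lambda(n-1)$. Therefore
$$H_*(T)\le z+\frac\lambda2(N_*-1)^2+\frac\lambda2\big(T(T-1)-N_*(N_*-1)\big)\le z+\frac{\lambda T^2}2.$$
Together with (11) and (12), this gives
$$\mathrm{OPT}\le Tf_*(1)+z+\frac{\lambda T^2}2,\qquad \mathrm{ALG}\ge(q-1)f_*(1)+z+\frac{\xi^2}c\cdot\frac{\lambda T^2}2 .$$
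Finally, $q-1=(T/c)(1-c/T)\ge\xi^2T/c$ and $\xi^2/c\le1$. Comparing the two bounds term by term gives $\mathrm{ALG}\ge(\xi^2/c)\,\mathrm{OPT}$. ∎
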